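# A Short Proof of the Stability of AveBoost2

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost [4] trains a sequence of base models, each on a reweighted copy of the training set. Oza's AveBoost2 [9] damps this reweighting by averaging. Oza stated two results about it, deferring their proofs: a training error bound, and a stability theorem that is the basis of his generalization error bound. In this paper, we prove both. The stability proof is a deterministic induction that rests on one pointwise inequality and one derivative. It holds for every sample size and removes a factor $t^t$ from the $t$-th term of the stated bound. The same argument also gives a bound that is polynomial in the number of base models.

## 1 Introduction

AdaBoost [4] forms an ensemble by calling a base model learning algorithm repeatedly. After each call, it moves weight toward the training examples on which the new model did badly. Mislabeled examples can collect much of the weight in this way, which helps explain AdaBoost's sensitivity to noise [3].

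Oza proposed averaging the successive weight distributions [8], and later gave a variant, AveBoost2, with theoretical guarantees [9]. His main result (Theorem 3 of [9]) supposes that the base learner has $L_1$-stability $\lambda$ and that all the base models' weighted errors exceed $\epsilon_*>0$. It concludes that, for large sample size $m$ and any number of rounds $T$, AveBoost2 is $(\beta,\delta)$-stable with

$$\beta=\frac2m\sum_{t=1}^T2^{3t-2}\left(\frac{(\lambda+1)t}{\epsilon_*}\right)^t,\qquad \delta=\exp\left(\frac{-m\epsilon_*^2}{2}\right).\tag{1}$$

The proofs are omitted from [9], and we know of no published proof of (1). The closest earlier result is Kutin and Niyogi's theorem for AdaBoost [6]. As quoted in [9], its $t$-th term is $2^{t^2+1}(\lambda+1)^t/\epsilon_*^{2t-1}$. The framework and the plan of comparing two runs round by round are theirs. Our Lemma 1 is a finite version of the known Lipschitz continuity of Bayes' rule [2, 10]. The observation that $L_1$-stability forces a label-valued learner to be constant is due to Gao and Zhou [5] (see also Example 3.3 of [7]). We prove everything that we use.

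Our proof is short because it treats reweighting, normalizing, averaging and early termination as one operation, whose sensitivity can be bounded in one line. It tracks a single quantity, the distance between the two runs' distributions. It needs no concentration inequality and no estimate of the difference between the normalizing constants. In Section 2, we fix notation for AdaBoost. In Section 3, we put AveBoost2 in the same form. In Section 4, we prove the training error bound and the stability theorem. Section 5, which the proofs do not need, shows that two other ways of forming the ensemble's output would make (1) false. Section 6 concludes.

## 2 AdaBoost

Let $\mathcal X$ be the input space and $\mathcal Z=\mathcal X\times\{0,1\}$. A model is a function $h:\mathcal X\to[0,1]$, and its error on $z=(x,y)$ is $c(h,z)=|h(x)-y|$. We call $h$ *label-valued* if it takes only the values 0 and 1. For a finitely supported distribution $p$ on $\mathcal Z$ and a function $g:\mathcal Z\to\mathbb R$, define the *tilted* distribution

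$$p^g(z)=\frac{p(z)e^{g(z)}}{\sum_w p(w)e^{g(w)}}.$$

AdaBoost starts from the uniform distribution $\mathbf d_1$ on the training set, counting repeated examples with multiplicity. In round $t$, the base learner $L_b$ returns $h_t=L_b(\mathbf d_t)$, with weighted error $\epsilon_t=\sum_z\mathbf d_t(z)c(h_t,z)$. The next distribution is $\mathbf d_t$ tilted by $\log(1/\beta_t)\,c(h_t,\cdot)$, where $\beta_t=\epsilon_t/(1-\epsilon_t)$. This is the rule of [4] for both label-valued and real-valued models.

## 3 AveBoost2 algorithm

Let $\mathbf c_t$ be the distribution that AdaBoost would form from $\mathbf d_t$. AveBoost2 takes $\mathbf d_{t+1}=(t\mathbf d_t+\mathbf c_t)/(t+1)$. For label-valued models, this multiplies the weights of the misclassified and the correctly classified examples by

$$a_t=\frac{t+\frac1{2\epsilon_t}}{t+1}\qquad\text{and}\qquad b_t=\frac{t+\frac1{2(1-\epsilon_t)}}{t+1},$$

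respectively. The vote of $h_t$ has weight $\alpha_t=\log(a_t/b_t)$, written $\log(1/(\beta_t\gamma_t))$ in [9]. The update is therefore a tilt by $\alpha_tc(h_t,\cdot)$. This is Oza's description of his algorithm as AdaBoost with $\beta_t\gamma_t$ in place of $\beta_t$, and we use it for real-valued models too. Remark 2 covers the alternative of averaging explicitly.

The algorithm stops and discards $h_t$ if $\epsilon_t\ge1/2$. We set $\alpha_t=0$ and continue instead. The distribution then stays fixed, so every later round repeats the same model with weight zero. This does not alter the vote or lower $\min_t\epsilon_t$. Thus $\alpha_t=A_t(\epsilon_t)$ for the continuous, nonnegative function

$$A_t(\epsilon)=\begin{cases}\log\dfrac{t+1/(2\epsilon)}{t+1/(2(1-\epsilon))}&\text{if }0<\epsilon\le1/2,\\[2mm]0&\text{if }1/2\le\epsilon\le1.\end{cases}$$

Figure 1 shows the result.

> **AveBoost2**$(S,L_b,T)$
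>
> Let $\mathbf d_1$ be uniform on $S$.
>
> For $t=1,\dots,T$:
>
> - $h_t=L_b(\mathbf d_t)$ and $\epsilon_t=\sum_z\mathbf d_t(z)c(h_t,z)$.
> - $\alpha_t=A_t(\epsilon_t)$ and $g_t=\alpha_tc(h_t,\cdot)$.
> - $\mathbf d_{t+1}=\mathbf d_t^{\,g_t}$.
>
> **Output** the vote totals $V_S(x,y)=\sum_t\alpha_t\bigl(1-c(h_t,(x,y))\bigr)=\sum_tg_t(x,1-y)$.

**Fig. 1.** AveBoost2 as a sequence of tilts.

The pseudocode in [9] uses label-valued models, while the stability definitions there use real-valued ones. We treat both.

- For a label-valued base learner, the output is $h_{fin}(x)=\operatorname{argmax}_yV_S(x,y)$, as in [9]. We break ties, including that of the empty vote, in favor of $h_1(x)$.
- For a real-valued base learner, we measure stability before thresholding, as is customary [1]. The output $F_S(x)$ is $\frac12+\frac12(V_S(x,1)-V_S(x,0))$ clipped to $[0,1]$. Thresholding it at $1/2$ gives the winning label. Remark 1 covers the unclipped sum $\sum_t\alpha_th_t$.

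If some $\epsilon_t=0$, the update is undefined, and we return $h_t$.

## 4 Theory

We begin with the training error. The argument is Freund and Schapire's [4], applied to weights that are already normalized. It works for any number of classes.

**Theorem 1 (Theorem 1 from [9]).** *Suppose the base models are label-valued and every $\epsilon_t$ lies in $(0,1/2)$. Then the training error $\epsilon$ of $h_{fin}$ satisfies*

$$\epsilon\le\prod_{t=1}^T\frac1{\sqrt{a_tb_t}}=\prod_{t=1}^T\frac{t+1}{\sqrt{t^2+\frac t{2\epsilon_t(1-\epsilon_t)}+\frac1{4\epsilon_t(1-\epsilon_t)}}}.$$

*Proof.* If $h_{fin}$ misclassifies an example, then the base models that misclassify it hold at least half of $\sum_t\alpha_t$. Over the whole run, its weight is therefore multiplied by at least $\prod_tb_te^{\alpha_t/2}=\prod_t\sqrt{a_tb_t}$. These examples have total weight $\epsilon$ at the start and at most 1 at the end. ∎

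We now turn to stability, with the definitions of [6] used in [9]. A learning algorithm maps each finitely supported distribution $p$ on $\mathcal Z$ to a model $f_p$. We write $f_S$ when $p$ is uniform on $S$. The set $S^{i,u}$ is $S$ with its $i$-th example replaced by $u$, and $D$ is the distribution of the data.

**Definition 1 (from [6]).** *A learning algorithm has $L_1$-stability $\lambda$ if $|c(f_p,z)-c(f_q,z)|\le\lambda\|p-q\|_1$ for all $p$, $q$ and $z$.*

**Definition 2 (from [6]).** *A learning algorithm is $(\beta,\delta)$-stable if, with probability at least $1-\delta$ over $S\sim D^m$, $u\sim D$ and a uniform index $i$, we have $|c(f_S,z)-c(f_{S^{i,u}},z)|\le\beta$ for all $z$.*

Our only lemma says that similar tilts of similar distributions are similar.

**Lemma 1.** *If $g,g':\mathcal Z\to[0,\log M]$ and $|g-g'|\le\eta$ everywhere, then*

$$\|p^g-q^{g'}\|_1\le2\eta+M\|p-q\|_1.$$

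*Proof.* By symmetry, assume that $N=\sum pe^g$ is the larger of the two normalizing constants. Since $N\ge1$ and $1-e^{-s}\le s$, at every point we have

$$p^g-q^{g'}\le\frac{pe^g-qe^{g'}}N=p^g\,(1-e^{g'-g})+\frac{e^{g'}}N(p-q)\le\eta\,p^g+M(p-q)_+.$$

The right side is nonnegative, so it also bounds $(p^g-q^{g'})_+$. Now sum over all points, using $\|r-r'\|_1=2\sum(r-r')_+$ for distributions $r,r'$. ∎

We also need the slope of $A_t$. For $0<\epsilon<1/2$,

$$0\le-\frac{dA_t}{d\epsilon}=\frac1{\epsilon(1+2t\epsilon)}+\frac1{(1-\epsilon)(1+2t(1-\epsilon))}\le\frac{1/\epsilon+2}{1+2t\epsilon}\le\frac1\epsilon.\tag{2}$$

Because $A_t$ vanishes on $[1/2,1]$, integration gives, for all $\epsilon,\epsilon'\in(0,1]$,

$$e^{A_t(\epsilon)}\le\max\Bigl\{1,\frac1{2\epsilon}\Bigr\},\qquad|A_t(\epsilon)-A_t(\epsilon')|\le\frac{|\epsilon-\epsilon'|}2\Bigl(\frac1\epsilon+\frac1{\epsilon'}\Bigr).\tag{3}$$

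The second inequality bounds the integral of the convex function $1/s$ by a trapezoid. We can now prove the main theorem.

**Theorem 2 (Theorem 3 from [9], sharpened).** *Suppose $L_b$ has $L_1$-stability $\lambda$, and the run on $S\sim D^m$ satisfies $\min_{t\le T}\epsilon_t>\epsilon_*>0$ with probability at least $1-\delta$. Let $\kappa=(\lambda+1)/\epsilon_*$. Then, for all $m$ and $T$, AveBoost2 is $(B,\delta)$-stable, where*

$$B=\frac2m\sum_{t=1}^T2\kappa(5\kappa)^{t-1}.$$

The $t$-th term of (1) is $2\kappa(8\kappa)^{t-1}t^t$, so $B\le\beta$. Oza assumes the lower bound on the errors outright, which is the case $\delta=0$ here. His conclusion still follows if that assumption fails with probability $\exp(-m\epsilon_*^2/2)$.

*Proof.* If $L_b$ is label-valued, then $s\mapsto L_b((1-s)p+sq)(x)$ is continuous on $[0,1]$ with values in $\{0,1\}$, and so is constant. All base models in all runs are then the same model, and $h_{fin}$ equals that model whatever the training set.

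For the real-valued case, fix any $S$ with $\min_t\epsilon_t>\epsilon_*$ and any $S'=S^{i,u}$. Primes refer to the run on $S'$. Note that $\epsilon_*<1$. Since the outputs lie in $[0,1]$, we may assume $B\le1$. We show by induction that

$$\Delta_t:=\|\mathbf d_t-\mathbf d'_t\|_1\le\frac2m(5\kappa)^{t-1}.$$

This is clear for $t=1$. Suppose it holds for some $t\le T$, so that $2\kappa\Delta_t\le B\le1$. The functions $c(h_t,\cdot)$ and $c(h'_t,\cdot)$ take values in $[0,1]$ and differ by at most $\lambda\Delta_t$. Hence

$$|\epsilon_t-\epsilon'_t|\le(\lambda+1)\Delta_t=\epsilon_*\kappa\Delta_t,$$

and in particular $\epsilon'_t\ge\epsilon_*/2$. By (3),

$$e^{\alpha_t},e^{\alpha'_t}\le\kappa,\qquad\alpha_t\le\frac1{2\epsilon_*},\qquad|\alpha_t-\alpha'_t|\le\frac32\kappa\Delta_t.$$

Therefore, at every point of $\mathcal Z$,

$$|g_t-g'_t|\le\alpha_t\lambda\Delta_t+|\alpha_t-\alpha'_t|\le2\kappa\Delta_t.\tag{4}$$

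Lemma 1 with $M=\kappa$ gives $\Delta_{t+1}\le5\kappa\Delta_t$, which completes the induction. Summing (4) over $t$ gives

$$|V_S(x,y)-V_{S'}(x,y)|\le B\quad\text{for all }x,y.\tag{5}$$

It follows that $|c(F_S,z)-c(F_{S'},z)|\le|F_S(x)-F_{S'}(x)|\le B$ for every $z=(x,y)$. ∎

The same proof has three further consequences.

*Remark 1 (The unclipped vote).* We used $B\le1$ only to obtain $\epsilon'_t\ge\epsilon_*/2$. So (5) holds for any value of $B$ when both runs have errors above $\epsilon_*$, as they do under Oza's assumption. The sum $\sum_t\alpha_th_t=V_S(\cdot,1)$ is then $(B,0)$-stable as well.

*Remark 2 (Explicit averaging).* For real-valued models, one might keep the rule $\mathbf d_{t+1}=(t\mathbf d_t+\mathbf c_t)/(t+1)$. Here $\mathbf c_t$ is $\mathbf d_t$ tilted by $\omega(\epsilon_t)c(h_t,\cdot)$, where $\omega(\epsilon)=\log\max\{1,(1-\epsilon)/\epsilon\}$. This function has slope at most $2/\epsilon$ in absolute value, and $\omega\le e^{\omega}\le1/\epsilon$. As in (4), Lemma 1 applies with $\eta=4\kappa\Delta_t$ and $M=2\kappa$. Hence

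$$\Delta_{t+1}\le\frac{t+10\kappa}{t+1}\Delta_t\le6\kappa\Delta_t.$$

Theorem 2 then holds with 6 in place of 5, which still implies (1).

*Remark 3 (Polynomial growth in $T$).* Return to Figure 1, suppose both runs have errors above $\epsilon_*$, and put $C=4(\lambda+1)/\epsilon_*^2$. The next-to-last expression in (2) is at most $1/(t\epsilon^2)$, and $e^{A_t(\epsilon)}\le1+1/(2t\epsilon)$ by definition. With these estimates, (4) becomes $|g_t-g'_t|\le3C\Delta_t/(8t)$, and we may take $M=1+C/(8t)$. Lemma 1 gives

$$\Delta_{t+1}\le(1+C/t)\Delta_t\le(1+1/t)^C\Delta_t,$$

so $\Delta_t\le2t^C/m$. Summing over $t$, we obtain (5) with $CT^C/m$ in place of $B$.

## 5 Examples

For real-valued base models, [9] does not say how the ensemble's output is formed. Section 4 covers the weighted vote, clipped or unclipped. Two other candidates are the thresholded vote and the vote divided by its total weight. We show that (1) fails for both. In each example, all errors are at least $1/4$, and we take $\epsilon_*=1/5$.

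*The thresholded vote.* Let $\mathcal X$ be a single point with equally likely labels, let $m$ be odd, and let $T=1$. Put $f_p=1/4+\mu/2$, where $\mu$ is the mass that $p$ gives to label 1. Then $\lambda=1/4$ and $\epsilon_1=1/4+\mu(1-\mu)\in[1/4,1/2)$. The thresholded vote is the majority label. Replacing one example reverses it with probability $\Theta(m^{-1/2})$, whereas (1) allows only an exponentially small probability.

*The normalized vote.* Let $\mathcal X=\{x_1,x_2,x_3\}$, let $D$ be uniform on $(x_1,0)$ and $(x_2,0)$, and let $T=2$. With $\mu=p(x_1,0)$, put

$$f_p(x_1)=E(\mu)+\frac{1-\mu}4,\qquad f_p(x_2)=E(\mu)-\frac\mu4,\qquad f_p(x_3)=\phi(\mu),$$

where $E:[0,1]\to[1/4,1/2)$ and $\phi:[0,1]\to[0,1]$ are chosen below. The first-round error is $E(\mu)$. The second-round mass $\nu$ of $(x_1,0)$ satisfies $\nu/(1-\nu)=e^{\alpha_1/4}\mu/(1-\mu)$, and the second-round error is $E(\nu)$.

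For large $L$, set $E(1/2)=1/2-1/L$. At $\mu=1/2$, this gives $\nu=\nu_0=1/2+\Theta(1/L)$. Choose $E$ and $\phi$ piecewise linear and $O(L)$-Lipschitz so that:

- $E$ has value $1/2-1/L$ and slope $L$ at both $1/2$ and $\nu_0$;
- $\phi$ is 0 near $1/2$ and 1 near $\nu_0$.

Then $\lambda=O(L)$, so (1) gives $\beta=O(L^2/m)$. At $\mu=1/2$, both $\alpha_1$ and $\alpha_2$ are $\Theta(1/L)$. The derivatives of $\alpha_1$, $\nu$ and $\alpha_2$ with respect to $\mu$ have magnitudes $\Theta(L)$, $\Theta(L)$ and $\Theta(L^2)$. Near $\mu=1/2$, the normalized vote at $x_3$ is $\alpha_2/(\alpha_1+\alpha_2)$, whose derivative therefore has magnitude $\Theta(L^3)$. Fix $L$ large and let $m\to\infty$. With probability tending to $1/2$, one replacement moves $\mu$ by $1/m$ and changes this vote by $\Theta(L^3/m)>\beta$.

## 6 Conclusions

We proved both results stated in [9], with a smaller stability bound and no restriction on the sample size. The stability theorem reduces to one fact: each round of AveBoost2 multiplies the distance between two runs by at most $5(\lambda+1)/\epsilon_*$. Keeping the factor $1/t$ that averaging supplies gives a bound polynomial in $T$.

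The exponent $4(\lambda+1)/\epsilon_*^2$ of that polynomial is large, and we have not determined how far it can be lowered.
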